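# Exact Worst-Case Coverage of Monte Carlo Replicates for Normal Data in the Microwave Uncertainty Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty propagation software is often asked to bound the error in a vector with thousands of components from a handful of repeated measurements. We show that, for normally distributed measurements, Monte Carlo (MC) replicates can do this with an exact finite-sample guarantee. We modify the Combine module of the Microwave Uncertainty Framework so that its replicates come in pairs and carry a Student-type factor. For additive shared systematic error with any known distribution, the norm of the actual error exceeds the norms of all $Q$ replicate pairs with probability at most $1/(Q+1)$. The probability is taken over the data, the systematic error and the MC draws. The bound holds for every sample size $J\ge2$, every dimension, every unknown covariance matrix and every seminorm chosen in advance, and it is attained. We also find the exact worst-case miss probability for every other order statistic of the replicates. Applying Student's correction to the random part of the replicates alone can inflate the miss probability by a factor of order at least $\ln Q$. For multiplicative systematic error, a sum of two radii misses with probability at most $2/(Q+1)$. The proofs rest on a convex-order comparison between estimating a whole covariance matrix and estimating a single scale.

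**Keywords**: Monte Carlo sampling, simultaneous coverage, Student distribution, systematic error, multiplier bootstrap, convex order

## 1 Introduction

A laboratory that reports an uncertainty is usually also asked for a region containing the measurand with a stated probability. For one normally distributed quantity, Student's interval answers this request exactly from as few as two measurements. Microwave measurements are waveforms and spectra, however, and their number of components $K$ far exceeds the number of repeats $J$. The sample covariance is then singular. Hotelling's ellipsoid and the multivariate $t$ assignment of the GUM supplement [2] both require $J>K$.

The Microwave Uncertainty Framework (MUF) represents the uncertainty in such data by Monte Carlo (MC) replicates. Its Combine module merges repeated measurements that share a systematic error. Frey, Jamroz, Koepke, Rezac and Williams [3] found a bias in the covariance of Combine's replicates and gave a construction whose bias vanishes as the number of replicates grows. Their design goals concern the first two moments. These goals leave open whether a band drawn around the replicates contains the measurand.

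The random part of a Combine replicate is a Gaussian multiplier bootstrap draw. Approximation theorems for this bootstrap allow large $K$ but need a large sample [4, 5]. The closest earlier work is that of Arlot, Blanchard and Roquain [6], who obtained finite-sample confidence balls in any dimension for normal or bounded symmetric data. Their radii add a remainder to a resampled mean or quantile. Maillard and Saumard [7] develop the concentration approach further, and Zinovev [8] shows that under symmetry the quantile remainder cannot simply be dropped. Inverting a rotation test [9] gives an exact region for normal data, but this region is defined implicitly and is not read from centered replicates. Taraldsen [10] proved that the Behrens–Fisher interval is conservative; his argument extends to normal vectors whose common covariance is known up to scale factors.

We give a replicate construction for normal data whose worst-case miss probability can be calculated exactly. The worst case is over all dimensions, covariance matrices, fixed seminorms and distributions of additive systematic error, and it does not depend on $J$. For the envelope of $Q$ replicate pairs it is $1/(Q+1)$, the value that $Q$ independent draws from the true error distribution would give. Without systematic error the construction is the multiplier bootstrap with Student multipliers, so Student's guarantee for the envelope carries over to every norm and dimension with no remainder. To our knowledge even this special case is new.

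The main external tool is the S-inequality of Latała and Oleszkiewicz [11], which we combine with Lindeberg's method of replacing one term at a time. Comparing a $p$-value with the uniform distribution in convex order, and the factor of two that results, are ideas of Rüschendorf [12] and Meng [13].

Sect. 2 sets the coverage goal and shows that the existing replicates, and the obvious Student correction to them, fail to meet it. Sect. 3 gives the new construction and our main result, Proposition 2, and applies it to several error models. Sect. 4 proves the variability comparison on which it rests. Sect. 5 summarizes the results and their limits.

## 2 Coverage in the Combine module

We use the two-stage scenario of [3] with normal data. The vectors $Y_1,\dots,Y_J$, $J\ge2$, are independent $\mathrm N(\mu,\Sigma)$ in $\mathbb R^K$. Both parameters are unknown, and $\Sigma$ may be singular. Put $n=J-1$, and let $H$ be a $J\times n$ matrix whose columns are orthonormal and orthogonal to the vector of ones. Define
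$$
X=\bar Y-\mu,\qquad G=\frac1{\sqrt J}\,[Y_1\ \cdots\ Y_J]\,H .
$$
The vector $X$ and the $n$ columns of $G$ are independent and identically distributed (i.i.d.) $\mathrm N(0,\Sigma/J)$. This is the only property of the data that our main result uses. The matrix $G$ is observed, and $GG^{\mathsf T}$ is the sample covariance divided by $J$.

The shared systematic error has an unknown actual value $S_0$, and the software draws values $S_1,\dots,S_Q$. We assume that $S_0,\dots,S_Q$ are i.i.d. and independent of the data. For a transformation $F$ that is affine in the data, the measurand is $\theta=F(\mu,S_0)$. Combine reports $N=F(\bar Y,\nu)$, where $\nu$ is the nominal systematic error. For additive error, $F(y,s)=y+s$, the error in the report is
$$
\varepsilon=\theta-N=(S_0-\nu)-X. \tag{1}
$$
The pair $(\varepsilon,G)$ has the same distribution if we instead regard $\theta$ as fixed and the data as centered at $\theta-S_0$.

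Fix a seminorm $\|\cdot\|$ that does not depend on the data. One example is a weighted maximum over frequencies, which gives a simultaneous band. Another is the peak magnitude after a Fourier transform. We write $|\cdot|$ for Euclidean length. Given $Q$ replicates of $\varepsilon$, or $Q$ pairs of replicates, the coverage goal is
$$
P\big(\|\varepsilon\|>\text{largest norm among the replicates}\big)\le\frac1{Q+1}. \tag{2}
$$
Probabilities are taken over the data, $S_0$ and the MC draws.

Throughout, $Z_q\sim\mathrm N(0,I_n)$, and $W_q>0$ satisfies $W_q^2\sim\chi^2_n$. These variables are independent of each other and of everything above. Unsubscripted $S$, $Z$ and $W$ are further independent copies, and $\xi$ is an independent standard normal scalar.

For additive error the two constructions studied in [3] coincide. Given the data, their replicates of $\varepsilon$ are distributed as
$$
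(S_q-\nu)+GZ_q . \tag{3}
$$
For a scalar, the GUM supplement [1] replaces the normal term by a Student term. The direct vector analogue is
$$
(S_q-\nu)\pm GZ_q/W_q . \tag{4}
$$
We include both signs in (4), which can only enlarge the envelope.

*Proposition 1*: Let $J\ge2$, with normal data and additive error.

(a) For $K=1$, $\Sigma>0$ and no systematic error, the envelope of the replicates (3) misses with probability at least $P(|t_n|>\sqrt{2\ln 2Q}\,)$, where $t_n$ has Student's distribution.

(b) There is a constant $c_J>0$ with the following property. For every $Q\ge4$, some $K$, $\Sigma$ and systematic error distribution make the envelope of the replicates (4), in the maximum norm, miss with probability at least $c_J(\ln Q)/Q$.

For $J=4$ and $Q=99$, the bound in (a) exceeds 4.7%, against a goal of 1%. Part (b) shows that the scalar remedy does not meet the goal even to within a constant factor.

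*Proof of (a)*: The miss probability is $P(|t_n|>M)$, where $M$ is the largest absolute value of $Q$ standard normal variables independent of $t_n$. The function $m\mapsto P(|t_n|>m)$ is decreasing and convex on $[0,\infty)$, and $E[M]\le\sqrt{2\ln 2Q}$. Jensen's inequality gives the result. ∎

*Proof of (b)*: Take $K=\lfloor\log_2Q\rfloor-1$, $0<\delta<1$ and $\lambda=(\delta,\delta^2,\dots,\delta^K)^{\mathsf T}$. Let $\Sigma=J\lambda\lambda^{\mathsf T}$. Then $X=\xi_0\lambda$ and $G=\lambda g^{\mathsf T}$, with $\xi_0\sim\mathrm N(0,1)$ and $g\sim\mathrm N(0,I_n)$ independent. Write $\tau_q=g^{\mathsf T}Z_q/W_q$.

For $1\le i\le K$, let the systematic error have *class* $i$ with probability $2^i/Q$. It then equals $3-\delta^i$ times the $i$th coordinate vector, with a fair random sign. With the remaining probability it is zero. Its mean is $\nu=0$.

Consider the event on which $|\xi_0|$ and all the $|\tau_q|$ are below $1/\delta$. Its probability tends to one as $\delta\to0$. On this event, the larger norm in a replicate pair of class $i$ is $3+\delta^i(|\tau_q|-1)$, and a pair with $S_q=0$ has norm below one. Suppose also that, for some $i$:

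- $S_0$ has class $i$ and sign $\sigma$, and $-\sigma\xi_0>2$;
- no replicate of class $1,\dots,i$ has $|\tau_q|>1$.

Then $\|\varepsilon\|>3+\delta^i$ and every replicate has smaller norm, so the envelope misses. These events are disjoint for different $i$, and their probabilities do not depend on $\delta$.

Let $u=P(|\tau_1|>1\mid g)=P(W<|g||\xi|\mid g)$. There are positive constants depending only on $n$ such that $P(W\le w)\le c_1w^n$ for all $w>0$ and $P(W\le w)\ge c_2w^n$ for $0<w\le1$. The first bound gives $u\le c_1E[|\xi|^n]\,|g|^n$. Since $|g|$ is distributed as $W$, the second then gives $P(u\le x)\ge c_3x$ for $0<x\le1$.

Given $g$, the expected number of replicates violating the second condition is less than $2^{i+1}u$. That condition therefore has conditional probability at least $1/2$ when $u\le2^{-i-2}$. Each $i$ thus contributes at least
$$
\frac{2^i}{Q}\,P(\xi>2)\,\frac{c_3\,2^{-i-2}}2=\frac{c_3P(\xi>2)}{8Q}.
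$$
Sum over the $K$ classes and take $\delta$ small. ∎

## 3 A Studentized MC construction

We treat a more general error than (1), namely
$$
\varepsilon=b(S_0)-\Lambda(S_0)X. \tag{5}
$$
Here the vector $b(s)$ and the matrix $\Lambda(s)$ are known measurable functions that do not depend on the data. Additive error is the case $b(s)=s-\nu$, $\Lambda(s)=I$. We propose the replicate pairs
$$
\varepsilon_q^{\pm}=\frac{|Z_q|\,b(S_q)\pm\Lambda(S_q)GZ_q}{W_q},\qquad q=1,\dots,Q. \tag{6}
$$
Equivalently, $\varepsilon_q^\pm=\rho_q\,[\,b(S_q)\pm\Lambda(S_q)Gv_q\,]$, where $v_q$ is uniform on the unit sphere and $\rho_q^2$ is an independent $F_{n,n}$ variable. The factor $\rho_q$ multiplies the whole replicate, including its systematic part. It has median one and tends to one in probability as $J\to\infty$.

Let $R_q=\max_\pm\|\varepsilon_q^\pm\|$, and let $R_{(k)}$ be the $k$th largest of $R_1,\dots,R_Q$. For additive error, the reported region is the ball of radius $R_{(k)}$ about $N$. Define
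$$
\varphi_k(x)=P\big(\mathrm{Binomial}(Q,x)\le k-1\big),\qquad
\beta(Q,k)=\max_{0\le y\le1}\Big\{y\,\varphi_k(y/2)+\int_y^1\varphi_k(x)\,dx\Big\}.
$$

*Proposition 2*: Suppose that there are $J\ge2$ i.i.d. normal data vectors, of any dimension and covariance. Let $S_0,\dots,S_Q$ be i.i.d. with any distribution and independent of the data. Let $\varepsilon$ and its replicates be given by (5) and (6), and let the seminorm be fixed in advance. Then
$$
P(\|\varepsilon\|>R_{(1)})\le\frac1{Q+1}, \tag{7}
$$
and, for every $1\le k\le Q$,
$$
P(\|\varepsilon\|>R_{(k)})\le\beta(Q,k)\le\frac{2k}{Q+1}. \tag{8}
$$
For each $J$, $Q$ and $k$, the constant $\beta(Q,k)$ is the smallest possible, even among scalar models with additive error. Equality holds in (7) for nondegenerate scalar data without systematic error.

Thus (6) meets goal (2), and no dimension, covariance or norm is worse than the worst scalar case. The table evaluates $\beta$ for three choices with nominal miss probability $k/(Q+1)=5\%$. The last two entries are rounded.

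| $Q$ | $k$ | Worst-case miss probability |
|---|---|---|
| 19 | 1 | 5% |
| 39 | 2 | 5.06% |
| 99 | 5 | 5.44% |

The proof uses Proposition 4, which is established independently in Sect. 4, and the following lemma, which is proved in the appendix.

*Lemma 1*: There is a continuous, nonincreasing, convex function $\bar\varphi\ge\varphi_k$ on $[0,1]$ with $\int_0^1\bar\varphi\le\beta(Q,k)$.

*Proof of (7) and (8)*: For $x\in\mathbb R^K$, $r\in\mathbb R$ and $t>0$, put
$$
h_s(x,r)=\max_\pm\|r\,b(s)\pm\Lambda(s)x\|,\qquad
\psi_t(x,r)=P\big(h_S(x,r)\le tW\big). \tag{9}
$$
Then $R_q=h_{S_q}(GZ_q,|Z_q|)/W_q$. The variable $R_0=h_{S_0}(X,1)$ is independent of $G$ and satisfies $R_0\ge\|\varepsilon\|$. Let
$$
p=P(R_1\ge R_0\mid X,G,S_0).
$$
We first show that every continuous, nonincreasing, convex $\varphi$ satisfies
$$
E[\varphi(p)]\le\int_0^1\varphi(x)\,dx. \tag{10}
$$

On the event $R_0=t>0$, continuity of the distribution of $W$ gives
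$$
p=1-E[\psi_t(GZ,|Z|)\mid G].
$$
Proposition 4 says that, for fixed $t$, conditioning here on $Z$ in place of $G$ can only increase the mean of a convex function.

The expectation conditional on $Z$ can be calculated. Let $R'$ be an independent copy of $R_0$, and put $\Gamma(y)=P(R'/W\ge y)$. Given $Z$, the vector $GZ$ is distributed as $|Z|X$. The function $h_s$ is positively homogeneous, and $R'/W$ has no positive atoms. Hence
$$
1-E[\psi_t(GZ,|Z|)\mid Z]=P(|Z|R'>tW\mid Z)=\Gamma(t/|Z|).
$$
When $R_0=0$, we have $p=1=\Gamma(0)$. Since $R_0$ is independent of $(G,Z)$, integrating over its value gives
$$
E[\varphi(p)]\le E\big[\varphi\big(\Gamma(R_0/|Z|)\big)\big].
$$
Now $|Z|$ and $W$ have the same distribution, so $R_0/|Z|$ and $R'/W$ do too. Therefore $P(\Gamma(R_0/|Z|)\le x)\le x$ for $0\le x\le1$. Since $\varphi$ is nonincreasing, (10) follows.

A miss requires that at most $k-1$ of $R_1,\dots,R_Q$ be as large as $R_0$. These variables are i.i.d. given $(X,G,S_0)$. By Lemma 1 and (10),
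$$
P(\|\varepsilon\|>R_{(k)})\le E[\varphi_k(p)]\le E[\bar\varphi(p)]\le\beta(Q,k). \tag{11}
$$

We have $\int_0^1\varphi_k=k/(Q+1)$. Because $\varphi_k$ decreases, $y\varphi_k(y/2)\le2\int_0^{y/2}\varphi_k$, which gives the second inequality in (8). The function $\varphi_1(x)=(1-x)^Q$ is convex, so $y\varphi_1(y/2)\le\int_0^y\varphi_1$. Hence $\beta(Q,1)=1/(Q+1)$, which gives (7). ∎

*Proof of sharpness*: Take $K=1$, $\Sigma>0$ and additive error. Let $S$ equal $c$ and $-c$ with probability $y/2$ each, and let it equal $\nu=0$ otherwise. The miss probability is $E[\varphi_k(p_c)]$, where $p_c=P(R_1\ge|\varepsilon|\mid X,G,S_0)$. Let $c\to\infty$.

If $S_0\ne0$, then $|\varepsilon|/c\to1$ and $R_1/c\to\rho_1\mathbf 1\{S_1\ne0\}$. Hence $p_c\to y/2$.

If $S_0=0$, then $p_c\to y+(1-y)U$, where $U=P(|GZ|/W\ge|X|\mid X,G)$. This is the two-sided Student $p$-value, so it is uniform on $(0,1)$.

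The miss probability therefore tends to $y\varphi_k(y/2)+\int_y^1\varphi_k$, and we may choose the maximizing $y$. For $y=0$ it is exactly $k/(Q+1)$. ∎

### 3.1 Example error models

*Additive error*: Proposition 2 applies directly. The systematic error may be skewed, multimodal or heavy-tailed, with any dependence among its components. Without systematic error, the two members of a pair have equal norms, and (6) reduces to the multivariate Student replicates $GZ_q/W_q$.

*Normal additive error*: If $S\sim\mathrm N(\nu,\Upsilon)$, pairing is unnecessary: (7) and (8) hold with $R_q=\|\varepsilon_q^+\|$.

To see this, let $B$ be an auxiliary matrix with $n$ independent $\mathrm N(0,\Upsilon)$ columns. Then $-\varepsilon$ and the columns of $G+B$ are i.i.d. centered normal vectors, and (10) applies to them with $b=0$ and $\Lambda=I$. Given $Z$, the vector $BZ$ is distributed as $|Z|(S-\nu)$. Averaging the resulting $p$ over $B$ therefore gives $P(\|\varepsilon_1^+\|\ge\|\varepsilon\|\mid X,G,S_0)$. By Jensen's inequality this average also satisfies (10), and (11) follows as before.

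*Multiplicative error*: Let $F(y,s)=\Lambda(s)y+a(s)$. This covers uncertain gains, linear filters and phase rotations of complex data, with or without additive error. We have
$$
\theta-N=[F(\bar Y,S_0)-N]-\Lambda(S_0)X.
$$
The bracket depends on the data, so it cannot serve as $b$ in (5), and we bound it separately.

Put $D_q=\|F(\bar Y,S_q)-N\|$, and let $D_{(k)}$ be the $k$th largest of $D_1,\dots,D_Q$. Given the data, $D_0,\dots,D_Q$ are i.i.d., so $P(D_0>D_{(k)})\le k/(Q+1)$. Compute $R_{(k)}$ from (6) with $b=0$. The triangle inequality and Proposition 2 give
$$
P\big(\|\theta-N\|>D_{(k)}+R_{(k)}\big)\le\frac{k}{Q+1}+\beta(Q,k). \tag{12}
$$
For $k=1$ the bound is $2/(Q+1)$. We do not claim that (12) is sharp.

Combine can calculate both radii from its existing inputs, because
$$
\Lambda(S_q)G=J^{-1/2}\,[F(Y_1,S_q)\ \cdots\ F(Y_J,S_q)]\,H.
$$
In (12) the systematic part is not multiplied by $\rho_q$. This makes (12) a useful alternative for additive error too, when $J$ is small and systematic error dominates.

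*Several repeated inputs*: Suppose that $X$ in (5) stacks the errors of $m$ independent normal sample means. The samples may have different dimensions, covariances and sizes $J_i\ge2$. Let $G^{(i)}$ be their contrast matrices, defined as in Sect. 2, and put $n=\min_i(J_i-1)$. In the second form of (6), take $\rho_q^2\sim F_{n,n}$ and replace $Gv_q$ by the stack of the vectors $G^{(i)}v_{iq}$. The $v_{iq}$ are independent and uniform on the unit spheres of $\mathbb R^{J_i-1}$. Then (7) and (8) still hold.

The proof is a randomized form of Scheffé's pairing device [14]. Let $O_i$ be independent, uniformly distributed $(J_i-1)\times n$ matrices with orthonormal columns. The stack of the $G^{(i)}O_i$ has $n$ columns that, together with $X$, are i.i.d. centered normal. Thus (10) applies. The vectors $O_iZ/|Z|$ are uniform, mutually independent and independent of $Z$. Averaging $p$ over the $O_i$ therefore gives the exceedance probability of the stated replicates. Jensen's inequality again preserves (10), and (11) follows.

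## 4 Relative variability

The sample covariance has many uncertain entries, and one might expect their effects on a replicate probability to accumulate with dimension. For symmetric convex sets they do not. Such a probability is no more variable than it would be if the covariance were known up to one scale factor, estimated with $n$ degrees of freedom.

For bounded random variables, write $A\le_{\rm cx}B$ if $E[\varphi(A)]\le E[\varphi(B)]$ for all continuous convex $\varphi$. An equivalent condition is that the means agree and $E[(A-c)_+]\le E[(B-c)_+]$ for all real $c$.

We use the following theorem of Latała and Oleszkiewicz [11].

*S-inequality*: Let $X$ be a centered normal vector and $C$ a closed convex set with $C=-C$. If $z>0$ and $P(X\in C)\ge P(|\xi|\le z)$, then $P(X\in\lambda C)\ge P(|\xi|\le\lambda z)$ for all $\lambda\ge1$.

### 4.1 Relative variability without additive error

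Let $\mathcal U$ be the class of functions
$$
\psi(x)=\int\mathbf 1\{x\in C_\omega\}\,\pi(d\omega).
$$
Here $\pi$ is a probability measure, the integrand is jointly measurable, and each $C_\omega$ is a closed convex set, possibly empty, with $C_\omega=-C_\omega$.

*Proposition 3*: Let the columns $X_1,\dots,X_n$ of $G$ be i.i.d. centered normal vectors of any dimension. Let $Z\sim\mathrm N(0,I_n)$ be independent of $G$. For every $\psi\in\mathcal U$,
$$
E[\psi(GZ)\mid G]\ \le_{\rm cx}\ E[\psi(GZ)\mid Z]. \tag{13}
$$

On the left, $\psi$ is averaged over a normal distribution with the Wishart covariance $GG^{\mathsf T}$. On the right, the covariance is $|Z|^2V[X_1]$, a chi-square multiple of the true one. We need one lemma, proved in the appendix.

*Lemma 2*: If $\psi\in\mathcal U$ and $T$ is a centered normal vector, then $x\mapsto E[\psi(x+T)]$ belongs to $\mathcal U$.

*Proof of (13) for $n=1$*: Write $GZ=\xi X$. For $0\le u\le1$, define $z_u\in[0,\infty]$ by $P(|\xi|\le z_u)=u$. Let $C$ be closed, convex and symmetric, and let $D$ be any measurable set, with $a=P(X\in D)$. We claim that
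$$
P(\xi X\in C,\ X\in D)\le P(\xi X\in C,\ |\xi|\le z_a). \tag{14}
$$

Put $f(v)=P(z_vX\in C)$ and $\Omega=\{(u,v)\in(0,1)^2:u\le f(v)\}$. Condition on $|\xi|$. The left side of (14) is at most
$$
\int_0^1\min\{a,f(v)\}\,dv=\operatorname{area}(\Omega\cap\{u\le a\}),
$$
and the right side equals
$$
\int_0^af(v)\,dv=\operatorname{area}(\Omega\cap\{v\le a\}).
$$

Suppose that $(u,v)\in\Omega$ and $u<v$. Apply the S-inequality to the set $z_v^{-1}C$, with $z=z_u$ and $\lambda=z_v/z_u$. It gives $f(u)\ge v$, so $(v,u)\in\Omega$. Reflection in the diagonal therefore maps $\Omega\cap\{u\le a<v\}$ into $\Omega\cap\{v\le a<u\}$. The remaining part, $\Omega\cap\{u\le a,\ v\le a\}$, is common to both areas. This proves (14).

Now let $A=E[\psi(\xi X)\mid X]$ and $B=E[\psi(\xi X)\mid\xi]$. The event $\{|\xi|\le z_a\}$ does not depend on $C$. We may therefore integrate (14) over the sets $C_\omega$, obtaining
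$$
E[A\,\mathbf 1\{X\in D\}]\le E[B\,\mathbf 1\{|\xi|\le z_a\}].
$$
Choose $D$ so that $\{X\in D\}=\{A>c\}$, and subtract $ca$ from each side. Then
$$
E[(A-c)_+]\le E[(B-c)\mathbf 1\{|\xi|\le z_a\}]\le E[(B-c)_+].
$$
The means of $A$ and $B$ agree, so $A\le_{\rm cx}B$. ∎

*Proof of (13) for general $n$*: Write $Z=(\xi_1,\dots,\xi_n)^{\mathsf T}$, so that $GZ=\sum_i\xi_iX_i$. For $0\le j\le n$, put
$$
A_j=E[\psi(GZ)\mid X_1,\dots,X_j,\ \xi_{j+1},\dots,\xi_n].
$$
The left side of (13) is $A_n$, and the right side is $A_0$.

Fix $j\ge1$ and condition on $X_1,\dots,X_{j-1},\xi_{j+1},\dots,\xi_n$. In each term of $T=\sum_{i\ne j}\xi_iX_i$, one factor is now fixed. Hence $T$ is conditionally a centered normal vector, independent of $(X_j,\xi_j)$.

Let $\tilde\psi(x)$ be the conditional mean of $\psi(x+T)$. It belongs to $\mathcal U$ by Lemma 2. Under this conditioning,
$$
A_j=E[\tilde\psi(\xi_jX_j)\mid X_j],\qquad A_{j-1}=E[\tilde\psi(\xi_jX_j)\mid\xi_j].
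$$
The case $n=1$ gives $A_j\le_{\rm cx}A_{j-1}$ conditionally, and hence unconditionally. Chaining these $n$ comparisons proves (13). ∎

### 4.2 Relative variability with additive error

An additive error shifts the ball away from the origin, where Proposition 3 does not apply. The pairing in (6) restores symmetry. The factor $|Z_q|$ then allows us to treat the systematic error as a limit of additional normal coordinates.

*Proposition 4*: Let $G$ and $Z$ be as in Proposition 3, and let $\psi_t$ be given by (9), with $t>0$. Then
$$
E[\psi_t(GZ,|Z|)\mid G]\ \le_{\rm cx}\ E[\psi_t(GZ,|Z|)\mid Z]. \tag{15}
$$

*Proof*: The function $h_s(x,r)$ is jointly convex and is even in $x$ and in $r$ separately. It is therefore nondecreasing in $r\ge0$. It follows that $(x,y)\mapsto h_s(x,|y|)$ is continuous, convex and even on $\mathbb R^K\times\mathbb R^d$, for every $d$. Its sublevel sets are closed, convex and symmetric. Averaging over $S$ and $W$ shows that $(x,y)\mapsto\psi_t(x,|y|)$ belongs to $\mathcal U$.

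Take an independent array of standard normal variables with $n$ columns and infinitely many rows. Let $L_d$ be its first $d$ rows divided by $\sqrt d$. Stacking $G$ on $L_d$ gives a matrix with i.i.d. centered normal columns. By Proposition 3,
$$
E[\psi_t(GZ,|L_dZ|)\mid G,L_d]\ \le_{\rm cx}\ E[\psi_t(GZ,|L_dZ|)\mid Z]. \tag{16}
$$

The strong law of large numbers gives $L_d^{\mathsf T}L_d\to I_n$ almost surely. On that event, $|L_dz|\to|z|$ for every $z$. The function $\psi_t$ is bounded, and it is continuous because $W$ has a continuous distribution and $t>0$. By dominated convergence, the two sides of (16) converge almost surely to the two sides of (15). Convex order is preserved under bounded almost sure convergence. ∎

## 5 Summary remarks

Replicates with the correct mean and covariance need not give correct coverage. We showed that Combine's normal replicates can undercover for scalar data. We also showed that the usual Student correction can miss by an unbounded multiple of its nominal rate for vector data with shared systematic error.

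For normal data and additive systematic error, the paired replicates (6) meet the envelope goal in every sample size, dimension and fixed seminorm. The worst-case miss probability of their $k$th largest norm is exactly $\beta(Q,k)$. Transformations affine in the data are covered by the two-radius bound (12). The new replicates are needed only when a region is reported, so covariance summaries can still be calculated as recommended in [3].

These guarantees average over the systematic error, whose distribution must be correctly specified. They do not cover non-normal data, transformations nonlinear in the data (including the sine and exponential models of [3]), or norms whose weights are estimated from the same sample. For $k\ge2$, our sharpness example uses systematic error. We have not determined the best constant for those $k$ when systematic error is absent.

## Appendix

We prove the two lemmas used above.

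*Proof of Lemma 1*: For $k=1$, take $\bar\varphi=\varphi_1$. Now let $k\ge2$ and write $\varphi=\varphi_k$. Its derivative is
$$
\varphi'(x)=-Q\binom{Q-1}{k-1}x^{k-1}(1-x)^{Q-k}.
$$
Thus $\varphi$ is strictly concave on $[0,x_0]$ and convex on $[x_0,1]$, where $x_0=(k-1)/(Q-1)$.

For $0<x\le\min\{x_0,1/2\}$, let $\ell_x$ be the tangent line at $x$, and put $\Delta(x)=\ell_x(2x)-\varphi(2x)$. The function $\Delta$ is continuous, and it is positive when $2x\le x_0$.

If $\Delta$ has a zero, choose $x$ to be such a zero. Otherwise $\Delta$ is positive throughout. This forces $x_0>1/2$, since $x_0\le1/2$ would give $\Delta(x_0)\le0$ by convexity. In that case choose $x=1/2$. In both cases put $y=2x$.

The difference $\ell_x-\varphi$ is nonnegative on $[0,x_0]$, concave on $[x_0,1]$ and nonnegative at $y$. It is therefore nonnegative on $[0,y]$. Define $\bar\varphi=\ell_x$ on $[0,y]$ and $\bar\varphi=\varphi$ on $(y,1]$.

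If $y=1$, then $\bar\varphi$ is linear. If $y<1$, then $\Delta(x)=0$, so $y>x_0$ and the two pieces meet at $y$. Since $\ell_x\ge\varphi$ to the left of $y$, the slope of $\ell_x$ is at most $\varphi'(y)$. In either case $\bar\varphi$ is continuous, nonincreasing and convex, and $\bar\varphi\ge\varphi$. Finally,
$$
\int_0^1\bar\varphi=y\,\varphi(y/2)+\int_y^1\varphi\le\beta(Q,k).\qquad∎
$$

*Proof of Lemma 2*: Put $f_\omega(x)=P(x+T\in C_\omega)$. This function is even, and it is upper semicontinuous because $C_\omega$ is closed.

Write $T$ as a linear image of a standard normal vector. Then $f_\omega$ is a marginal of a log-concave function, so it is log-concave by Prékopa's theorem [15]. Hence $\{x:f_\omega(x)\ge u\}$ is closed, convex and symmetric for every $u>0$. The required representation is
$$
E[\psi(x+T)]=\int\!\!\int_0^1\mathbf 1\{f_\omega(x)\ge u\}\,du\,\pi(d\omega).\qquad∎
$$
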